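\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Lip}{Lip}

\title{Multiscale sampled-max method for averages of convex Lipschitz suprema: near-optimal dimension-free query complexity on every compact metric index set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a multiscale sampled-max (MSM) method for minimizing an average of $n$ suprema over a compact metric index set, and prove a nearly matching lower bound. The components are convex and $1$-Lipschitz on a decision set of diameter one. They are $1$-Lipschitz, but not necessarily concave, in the index. We count value and subgradient queries to single components, allow randomization, and place no bound on the dimension of the decision. For $n\le\eps^{-2}$, the complexity of reaching accuracy $\eps$ is
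\[
\eps^{-2}+\frac n\eps\,\sup\left\{\rho N(\rho):\ \eps\le\rho\le\min\{\eps^{1/3},n^{-1/2}\}\right\},
\]
up to logarithmic factors and a constant factor in $\eps$, where $N(\rho)$ is the covering number of the index set. Larger $n$ behave like $n=\eps^{-2}$. For H\"older dependence of order $s$ on an index in $[0,1]^m$, with $m$ and $s$ fixed, the corresponding rate is $\eps^{-2}+n^{(1+m/s)/2}\eps^{-1}+n\eps^{-m/s}$. When $m\ge s$, the whole optimization thus needs, up to logarithms and the usual $\eps^{-2}$ term, as many queries as one $\eps$-accurate inner maximization for each supremum. We give an application to strictly feasible moment and Wasserstein ambiguity sets.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic approximation, Expected maximum, Semi-infinite programming, Covering numbers, Oracle complexity, Distributionally robust optimization

\section{Introduction}\label{sec:intro}

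We study how many component evaluations are needed to solve
\begin{equation}\label{prob}
\psi^{\rm opt}:=\min_{x\in X}\Big\{\psi(x):=\frac1n\sum_{j=1}^n\ \sup_{\xi\in\Theta}h_j(x,\xi)\Big\}.
\end{equation}
We call $j$ the scenario and $\xi$ the index, and assume the following throughout.
\begin{itemize}
\item $X\subset\R^d$ is a known compact convex set of Euclidean diameter at most $1$. The dimension $d$ is arbitrary.
\item Each $h_j(\cdot,\xi)$ is convex and $1$-Lipschitz on $X$. A \emph{query} $(x,j,\xi)$ with $x\in X$ returns $h_j(x,\xi)$ and a subgradient $h_j'(x,\xi)$ with respect to $x$. The subgradient has norm at most $1$ and depends only on the query.
\item Each $h_j(x,\cdot)$ lies in a known class $\cH$ of bounded functions on $\Theta$.
\end{itemize}
Other diameters and Lipschitz constants are handled by scaling. We do not assume concavity in $\xi$, continuity of the subgradients, or access to proximal maps. Two classes are of main interest.
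\begin{itemize}
\item $\Lip(\Theta)$ consists of the $1$-Lipschitz functions on a compact metric space $\Theta$. We write $N(\rho)$ for the least number of closed balls of radius $\rho$, centered in $\Theta$, that cover $\Theta$.
\item $\cH^s(L)$, for $s,L>0$, is the H\"older class on $\Theta=[0,1]^m$. With $s_0=\lceil s\rceil-1$, the partial derivatives of orders $1,\dots,s_0$ are bounded by $L$, and those of order $s_0$ are $(s-s_0)$-H\"older with constant $L$.
\end{itemize}
Problem \eqref{prob} includes semi-infinite minimax problems, convex adversarial training, and the duals of many models of distributionally robust optimization (DRO).

A random point $\hat x\in X$ is an $\eps$-approximate solution if $\E[\psi(\hat x)-\psi^{\rm opt}]\le\eps$. Given $\cH$ and $n$, let $Q(\eps)$ be the infimum of all $Q$ with the following property: for every $d$ and $X$, some randomized method finds such a point on every instance with at most $Q$ queries in expectation. Arithmetic operations and projections are not counted.

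The usual treatment of \eqref{prob} replaces $\Theta$ by an $\eps$-net of $q$ points. The stochastic subgradient method \cite{NJLS} then takes $\cO(q\eps^{-2})$ queries. Wang and Zhang \cite{WZ} proposed to regard the index of a large maximum, or of an expected maximum, as a random variable. Its law is the gradient of the log-sum-exp smoothing \cite{Nes,BT}. When the components have smoothing functions, their SSAG method takes $\cO(\eps^{-1})$ iterations and $\cO(\eps^{-2})$ stochastic gradients, and they apply it to a discretized semi-infinite program from DRO. However, the law of the index is computed from all $q$ component values at every iteration. The gradient count leaves out this cost. We ask how much of it is necessary.

For $n=1$ and an unstructured family of $q$ functions, Carmon et al.\ \cite{CJJS} and Asi et al.\ \cite{ACJJS} showed that the complexity is $q\eps^{-2/3}+\eps^{-2}$ up to logarithms. Carmon and Hausler \cite{CH} extended the upper bound to group and $f$-divergence DRO. For finite sums with a proximal oracle and $n\le\eps^{-2}$, Woodworth and Srebro \cite{WS} obtained the rate $n+\sqrt n/\eps$, again up to logarithms. For continuous index sets, Wei et al.\ \cite{WHZ} sample indices either in batches from a fixed law, or from a Gibbs law that depends on the current iterate. Gladin et al.\ \cite{GPB} maximize over a uniform random subset, which takes $\widetilde\cO(\eps^{-m-2})$ values for Lipschitz dependence on an $m$-dimensional grid. For $\Lip([0,1]^m)$, these results give $\widetilde\cO(\eps^{-m-2/3}+\eps^{-2})$ queries when $n=1$, and $\cO(\eps^{-m-2})$ for general $n$.

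To state our results, put
\begin{equation}\label{radius}
n_\eps:=\min\{n,\eps^{-2}\},\qquad r_\eps:=\min\{\eps^{1/3},n_\eps^{-1/2}\},\qquad
\Gamma(\eps):=\frac1{\eps^2}+\frac{n_\eps}{\eps}\sup_{\eps\le\rho\le r_\eps}\rho N(\rho).
\end{equation}
\begin{itemize}
\item For every $n$ and every compact metric space $\Theta$, the complexity of \eqref{prob} over $\Lip(\Theta)$ is $\Gamma(\eps)$, up to a factor $\cO(\ln^3\Gamma(\eps))$ and an absolute constant factor in the accuracy (Theorem \ref{thm:main}). The hard instances have dimension polynomial in $1/\eps$ and $\ln(2N(\eps))$.
\item For $\cH^s(L)$ with $m,s,L$ fixed, the complexity is
\[
\eps^{-2}+n_\eps^{(1+m/s)/2}\eps^{-1}+n_\eps\eps^{-m/s}
\]
up to logarithms (Corollary \ref{cor:holder}). For $s=1$ this is $\eps^{-2}+n_\eps\eps^{-m}$, and the second term is the cost of a single pass over the net for $n_\eps$ scenarios.
\item The upper bound holds for any class whose members can be uniformly approximated from their values, in the sense of Definition \ref{def:scan} (Theorem \ref{thm:upper}). The parameters of the method depend on the class only through the logarithm of the size of a net.
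\item For DRO with a loss in $\cH^s(L)$ and a strictly feasible moment or Wasserstein ambiguity set, the complexity is $\eps^{-\max\{2,m/s\}}$ up to logarithms, whatever the number of data points (Corollary \ref{cor:dro}).
\end{itemize}

The method never computes the law of the index accurately. It knows this law within a factor of two, and maximizes over a few samples from the approximation. By convexity, a long block of past iterates can be replaced by its average. Fine information about $\Theta$ is therefore needed only at a few averages of long blocks, while coarse information suffices for short blocks. For large $n$ we also need variance reduction. A factor-two error in the law is too large for an ordinary control variate, so we correct only the probability mass that escapes from a constant multiple of the stored law. This mass is bounded by a relative entropy of the \emph{exact} laws, and that entropy cancels in the analysis.

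Several ingredients come from earlier work. Playing subgradient descent against exponential weights is classical \cite{FS,NJLS,SSW}. The stability of these weights on small balls is the key observation of \cite{CJJS,ACJJS}. Maxima over uniform random subsets are used in \cite{KL,GPB}. Our blocks are merged as in the logarithmic method of \cite{BS}. Balancing rare fine computations against frequent coarse ones is the principle of multilevel Monte Carlo \cite{Hei}; related multiscale ideas appear in \cite{CGGG,PJ}. Our anchor term resembles gradient sliding \cite{Lan}, and our correction is in the spirit of \cite{JZ,CJST}. The lower bound adapts the hidden chains of \cite{WS,CJJS} to components that are uniformly close to one another.

Sect.\ \ref{sec:scans} introduces the approximations and stochastic subgradients that we use. Sect.\ \ref{sec:method} gives the method and its analysis. Sect.\ \ref{sec:lower} proves the lower bound and the resulting characterizations, and Sect.\ \ref{sec:app} treats DRO.

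\medskip
\noindent\textbf{Notation and terminology.}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, and $[v]_+=\max\{v,0\}$. Inequalities and positive parts of vectors are entrywise. For a finite set $I$ and $S\in\R^I$, let
\[
\lse(S)=\ln\sum_{i\in I}\exp(S_i),\qquad \sm(S)=\nabla\lse(S)=\big(\exp(S_i-\lse(S))\big)_{i\in I}.
\]
For positive probability vectors, $\KL(p'\|p)=\sum_ip_i'\ln(p_i'/p_i)$. The symbol $\widetilde\cO$ hides logarithmic factors. Unless stated otherwise, $\eps\in(0,1/2]$.

\section{Scans and sampled maxima}\label{sec:scans}

The proofs of the lemmas in this section are in Appendix \ref{app}.

\subsection{Approximations on the index set}

The upper bound uses the class $\cH$ only through the following notion.

\begin{definition}\label{def:scan}
A \emph{scan scheme} $(I,\kappa)$ for $\cH$ at accuracy $\eps$ consists of
\begin{itemize}
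\item[(a)] a finite set $I\subset\Theta$ such that $\sup_\Theta u\le\max_Iu+\eps$ for all $u\in\cH$;
\item[(b)] for each $\rho\in(0,1]$, a deterministic procedure, called a \emph{$\rho$-scan}, that evaluates $u\in\cH$ at no more than $\kappa(\rho)$ points and returns $\hat u\in\R^I$ with $|\hat u_i-u(i)|\le\rho$ for all $i\in I$. Here $\kappa(\rho)\ge1$.
\end{itemize}
\end{definition}

The lower bound uses a complementary notion.

\begin{definition}\label{def:bump}
Functions $\phi_1,\dots,\phi_{N_0}:\Theta\to[0,1]$ form a \emph{$\rho$-bump family} for $\cH$ if each attains the value $1$, at most one is positive at any point, and $v_0+\sum_{i=1}^{N_0}v_i\phi_i\in\cH$ whenever $v_0\in\R$ and $v_1,\dots,v_{N_0}\in[0,\rho/2]$.
\end{definition}

\begin{lemma}\label{lem:lip}
The class $\Lip(\Theta)$ has a scan scheme with $|I|=N(\eps)$ and $\kappa(\rho)=N(\max\{\rho,\eps\})$. For every $\rho>0$ it has a $\rho$-bump family of size $N(\rho)$.
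\end{lemma}

\begin{lemma}\label{lem:holder}
There are $c,C>0$, depending only on $m,s,L$, with the following properties. The class $\cH^s(L)$ has a scan scheme with $\kappa(\rho)\le C\rho^{-m/s}$, in which $I$ may be any uniform grid of mesh at most $c\eps^{1/\min\{s,1\}}$. For every $\rho\in(0,1]$ it has a $\rho$-bump family of size at least $c\rho^{-m/s}$.
\end{lemma}

Fix a scan scheme, and write
\[
h_j(x):=(h_j(x,i))_{i\in I},\qquad \psi_j(x):=\max_{i\in I}h_j(x,i),\qquad \psi_I:=\frac1n\sum_{j=1}^n\psi_j .
\]
Let $x^*$ minimize $\psi_I$ over $X$. Since $\psi_I\le\psi\le\psi_I+\eps$,
\begin{equation}\label{disc}
\psi(x)-\psi^{\rm opt}\le\psi_I(x)-\psi_I(x^*)+\eps\qquad(x\in X).
\end{equation}
A \emph{$\rho$-sweep at $x$} is a $\rho$-scan of $h_j(x,\cdot)$ for every $j$. We denote the result of a scan of $h_j(x,\cdot)$ by $\hat h_j(x)$; its accuracy is specified where the scan is made.

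\subsection{Stochastic subgradients}

\begin{lemma}\label{lem:lse}
Let $S,S'\in\R^I$, $p=\sm(S)$ and $p'=\sm(S')$. Then
\begin{itemize}
\item[(a)] $\lse(S')-\lse(S)=\langle p',S'-S\rangle-\KL(p'\|p)$;
\item[(b)] if $\|S-S'\|_\infty\le1/3$, then $p/2\le p'\le2p$;
\item[(c)] $\|[p'-2p]_+\|_1\le\KL(p'\|p)$.
\end{itemize}
\end{lemma}

Suppose that for each $j$ we know an index $i_j\in I$ with
\begin{equation}\label{default}
h_j(x,i_j)\ge\psi_j(x)-4\qquad(x\in X).
\end{equation}
Any maximizer of a $\rho$-scan with $\rho\le1$, at any point of $X$, has this property: it loses at most $2$ at that point, and $h_j(\cdot,i_j)$ and $\psi_j$ each vary by at most $1$ on $X$.

For $Y\subset I$, let $G_j(x,Y):=h_j'(x,i)$, where $i$ is the first maximizer of $h_j(x,\cdot)$ on $Y\cup\{i_j\}$ in a fixed ordering of $I$. Computing it takes at most $|Y|+1$ queries. For $\lambda\in\R^I_+$, let $\Poi(\lambda)$ be the law of the random set that contains each $i$ independently with probability $1-\exp(-\lambda_i)$. Its expected size is at most $\|\lambda\|_1$. The union of independent sets with laws $\Poi(\lambda)$ and $\Poi(\lambda')$ has law $\Poi(\lambda+\lambda')$. Put
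\[
\ell:=\ln(4/\eps).
\]
The next lemma shows that an upper bound on a law is as useful as the law itself.

\begin{lemma}\label{lem:max}
Let $p$ be a probability vector, $\lambda\ge\ell p$ and $Y\sim\Poi(\lambda)$. For every $x\in X$,
\[
\E\langle G_j(x,Y),x-x^*\rangle\ge\langle p,h_j(x)\rangle-\psi_j(x^*)-\eps .
\]
\end{lemma}

Now suppose that a probability vector $\hat p$ is stored, while another one, $\hat p'$, is expensive to obtain. Set
\[
\lambda=16\ell\hat p,\qquad\lambda'=[2\ell\hat p'-\lambda]_+,\qquad\theta=1-\exp(-\|\lambda'\|_1).
\]
Given $\pi\in(0,1]$, draw independently $Y\sim\Poi(\lambda)$, a Bernoulli variable $Z$ with mean $\pi$, and a set $Y'$ with law $\Poi(\lambda')$ conditioned to be nonempty. If $\theta=0$, take $Y'=\emptyset$. The \emph{corrected subgradient} is
\begin{equation}\label{corrected}
g=G_j(x,Y)+\frac{Z\theta}{\pi}\big(G_j(x,Y\cup Y')-G_j(x,Y)\big).
\end{equation}
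Note that $\hat p'$, $\theta$ and $Y'$ are needed only when $Z=1$.

\begin{lemma}\label{lem:corr}
Let $p,p'$ be positive probability vectors with $p/2\le\hat p\le2p$ and $p'/2\le\hat p'\le2p'$. Then the vector \eqref{corrected} satisfies
\[
\E\langle g,x-x^*\rangle\ge\langle p',h_j(x)\rangle-\psi_j(x^*)-\eps,\qquad
\E\|g\|^2\le1+16\ell(\pi^{-1}-1)\KL(p'\|p).
\]
Apart from obtaining $\hat p'$, it takes $\cO(\ell)$ queries in expectation.
\end{lemma}

\section{MSM method}\label{sec:method}

The method has a parameter $r\in[\eps,1]$. It runs for $E$ epochs of $B$ steps each, where
\begin{equation}\label{par1}
H=\max\{1,\ln|I|\},\qquad E=\Big\lceil\frac{Hr}\eps\Big\rceil,\qquad B=\Big\lceil\frac1{\eps^2E}\Big\rceil,\qquad T=EB .
\end{equation}
The stepsize, the weight of an iterate, and the scan accuracies are
\begin{equation}\label{par2}
\eta=\frac1{\eps T},\qquad\gamma=\frac1{rB},\qquad\rho_k=\frac{r\,2^{-k}}{9(K+1)}\quad\text{for }0\le k\le K:=\lfloor\log_2E\rfloor .
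\end{equation}
We shall use the following consequences:
\begin{equation}\label{par3}
\eps^{-2}\le T\le\eps^{-2}+E,\qquad\eta\le\eps,\qquad\eta^2T\le1,\qquad\gamma T\ge H/\eps,\qquad E\le2Hr/\eps .
\end{equation}
Let $\mathcal T_e=\{(e-1)B+1,\dots,eB\}$ be the steps of epoch $e$. For a nonempty set $F$ of steps, $\bar x_F$ is the average of the $x_t$ with $t\in F$. Terms indexed by an empty set are zero.

\begin{algorithm}[ht]
\caption{Multiscale sampled-max (MSM) method}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_1\in X$. Make a $\rho_0$-sweep at $x_1$ to obtain indices $i_j$ satisfying \eqref{default}.
\For{$e=1,\dots,E$}
\State Compute $x_{t+1}$ for $t\in\mathcal T_e$ by anchored steps or by corrected steps, as described below. One kind of step is used for the whole run.
\State Let $2^k$ be the largest power of two dividing $e$. Form the \emph{block} $F$ consisting of the steps of the last $2^k$ epochs, and discard the stored blocks contained in it.
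\State Make a $\rho_k$-sweep at $\bar x_F$, and store $F$ together with the result.
\EndFor
\State \Return $\bar x=T^{-1}\sum_{t=1}^Tx_t$.
\end{algorithmic}
\end{algorithm}

After epoch $e$, the stored blocks partition $\{1,\dots,eB\}$ according to the binary expansion of $e$. They define the exact and the computed scores
\begin{equation}\label{scores}
S_j^e=\sum_{F\text{ stored}}\gamma|F|\,h_j(\bar x_F),\qquad
\hat S_j^e=\sum_{F\text{ stored}}\gamma|F|\,\hat h_j(\bar x_F),
\end{equation}
with $S_j^0=\hat S_j^0=0$. The exact scores occur only in the analysis.

\medskip
\noindent\textbf{Anchored steps.} Let $y_1=x_1$ and $y_{e+1}=\bar x_{\mathcal T_e}$. At the start of epoch $e$, make a $\rho_0$-sweep at $y_e$ and set $U=U'=\emptyset$. Step $t$ is as follows.
\begin{enumerate}
\item Add $t$ to $U$. If $\gamma\sum_{\tau\in U}\|x_\tau-y_e\|>1/9$, move all of $U$ into $U'$ and make a $\rho_0$-sweep at $\bar x_{U'}$. We call this a \emph{refresh}.
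\item Draw $j$ uniformly. Draw $Y\sim\Poi(2\ell\sm(\hat S_{j,t}))$, where
\[
\hat S_{j,t}=\hat S_j^{e-1}+\gamma|U'|\,\hat h_j(\bar x_{U'})+\gamma|U|\,\hat h_j(y_e).
\]
\item Set $g_t=G_j(x_t,Y)$ and $x_{t+1}=\Pi_X\big(x_t-\eta g_t-(x_t-y_e)/(4B)\big)$.
\end{enumerate}

\noindent\textbf{Corrected steps.} Let $\pi=\min\{1,8\ell\eta/r\}$. Step $t$ of epoch $e$ is as follows.
\begin{enumerate}
\item Draw $j$ uniformly. Let $g_t$ be the vector \eqref{corrected} at $x_t$ with
\[
\hat p=\sm(\hat S_j^{e-1}),\qquad\hat p'=\sm\big(\hat S_j^{e-1}+r^{-1}\hat h_j(x_t)\big).
\]
Here $\hat h_j(x_t)$ is a $\rho_0$-scan for this single scenario, and it is made only if $Z=1$.
\item Set $x_{t+1}=\Pi_X(x_t-\eta g_t)$.
\end{enumerate}

For $S=(S_1,\dots,S_n)$ define the potential $V(S)=\frac1n\sum_j\lse(S_j)$. It is convex and nondecreasing in every entry.

\begin{lemma}\label{lem:scores}
For either kind of step, all $j$ and all $e\ge1$,
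\begin{itemize}
\item[(a)] $\|\hat S_j^e-S_j^e\|_\infty\le1/9$;
\item[(b)] $S_j^e\le S_j^{e-1}+r^{-1}h_j(\bar x_{\mathcal T_e})$;
\item[(c)] $\psi_I(\bar x)\le\eps+\big(V(S^E)-V(0)\big)/(\gamma T)$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $k\le K$, at most one stored block has $2^k$ epochs. It contributes an error of at most $\gamma2^kB\rho_k=1/(9(K+1))$, which proves (a). For disjoint sets of steps, convexity gives
\begin{equation}\label{merge}
|F\cup F'|\,h_j(\bar x_{F\cup F'})\le|F|\,h_j(\bar x_F)+|F'|\,h_j(\bar x_{F'}).
\end{equation}
The new block is the union of $\mathcal T_e$ and the discarded blocks, and $\gamma B=r^{-1}$. Hence (b) follows. Merging all blocks gives $S_j^E\ge\gamma Th_j(\bar x)$, so $V(S^E)\ge\gamma T\psi_I(\bar x)$. Together with $V(0)\le H\le\eps\gamma T$, this gives (c).
\end{proof}

\begin{lemma}\label{lem:anchored}
Let $n$ be arbitrary and $r=\eps^{1/3}$. With anchored steps, $\E[\psi_I(\bar x)-\psi_I(x^*)]\le4\eps$, and the expected number of refreshes is at most $72E$.
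\end{lemma}

\begin{proof}
For $t\in\mathcal T_e$, let $U,U'$ be the sets after the first part of step $t$. Define
\[
S_{j,t}=S_j^{e-1}+\gamma|U'|\,h_j(\bar x_{U'})+\gamma\sum_{\tau\in U}h_j(x_\tau),\qquad
A_t=\frac1n\sum_j\langle\sm(S_{j,t}),h_j(x_t)\rangle,
\]
and $S_{j,0}=0$. By \eqref{merge} and Lemma \ref{lem:scores}(b), $S_j^e\le S_{j,eB}$. This and \eqref{merge} show that $S_{j,t}\le S_{j,t-1}+\gamma h_j(x_t)$ for every $t$, including the first step of an epoch. By Lemma \ref{lem:lse}(a), the potential increases by at most $\gamma A_t$ from $(S_{j,t-1})_j$ to $(S_{j,t})_j$. Since $S_j^E\le S_{j,T}$, Lemma \ref{lem:scores}(c) yields
\begin{equation}\label{dualA}
\psi_I(\bar x)\le\eps+\frac1T\sum_tA_t .
\end{equation}

By Lemma \ref{lem:scores}(a), Lipschitz continuity in $x$, and the refresh rule,
\[
\|\hat S_{j,t}-S_{j,t}\|_\infty\le\frac19+\gamma B\rho_0+\gamma\sum_{\tau\in U}\|x_\tau-y_e\|\le\frac13 .
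\]
Hence $2\sm(\hat S_{j,t})\ge\sm(S_{j,t})$ by Lemma \ref{lem:lse}(b). All these vectors are determined before the random draws of step $t$. Applying Lemma \ref{lem:max} conditionally on the past and on $j$, we get
\begin{equation}\label{gradA}
\E\langle g_t,x_t-x^*\rangle\ge\E A_t-\psi_I(x^*)-\eps .
\end{equation}

Write $\beta=1/(4B)$, $\Delta_t=\|x_t-x^*\|^2$ and $\delta_t=\|x_t-y_e\|$. We have
\[
2\langle x_t-y_e,x_t-x^*\rangle=\delta_t^2+\Delta_t-\|y_e-x^*\|^2,\qquad
\|\eta g_t+\beta(x_t-y_e)\|^2\le2\eta^2+\frac\beta2\delta_t^2 .
\]
As the projection is nonexpansive,
\[
\Delta_{t+1}\le\Delta_t-2\eta\langle g_t,x_t-x^*\rangle+2\eta^2-\frac\beta2\delta_t^2+\beta\big(\|y_e-x^*\|^2-\Delta_t\big).
\]
By convexity, $\sum_{t\in\mathcal T_e}\Delta_t\ge B\|y_{e+1}-x^*\|^2$. The last terms therefore telescope over the epochs, and their sum is at most $\beta B=1/4$. Thus
\[
2\eta\sum_t\langle g_t,x_t-x^*\rangle+\frac1{8B}\sum_t\delta_t^2\le1+\frac14+2\eta^2T\le\frac{13}4 .
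\]
Divide by $2\eta T=2/\eps$, take expectations, and use \eqref{dualA} and \eqref{gradA}:
\[
\E[\psi_I(\bar x)-\psi_I(x^*)]+\frac\eps{16B}\,\E\sum_t\delta_t^2\le\frac{13}8\eps+2\eps\le4\eps .
\]
Both terms on the left are nonnegative. This gives the first claim and $\E\sum_t\delta_t^2\le64B$.

The sets moved at different refreshes are disjoint, so there are at most $9\gamma\sum_t\delta_t$ refreshes. By the Cauchy--Schwarz inequality, their expected number is at most $9\gamma\sqrt{64BT}=72\sqrt E/r$. Finally, $r^{-2}=r/\eps\le E$.
\end{proof}

\begin{lemma}\label{lem:corrected}
Let $r\in[\eps,1]$. With corrected steps, $\E[\psi_I(\bar x)-\psi_I(x^*)]\le3\eps$, and the expected number of scans made inside the steps is at most $8\ell/(\eps r)$.
\end{lemma}

\begin{proof}
The expected number of these scans is $\pi T\le8\ell\eta T/r=8\ell/(\eps r)$. For $t\in\mathcal T_e$ put
\[
p_{j,t}=\sm(S_j^{e-1}),\qquad p_{j,t}'=\sm\big(S_j^{e-1}+r^{-1}h_j(x_t)\big),
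\]
\[
A_t=\frac1n\sum_j\langle p_{j,t}',h_j(x_t)\rangle,\qquad D_t=\frac1n\sum_j\KL(p_{j,t}'\|p_{j,t}).
\]
By Lemma \ref{lem:scores}(b) and convexity of $h_j$, the vector $S_j^e$ is at most the average over $t\in\mathcal T_e$ of the vectors $S_j^{e-1}+r^{-1}h_j(x_t)$. Monotonicity and convexity of $V$, followed by Lemma \ref{lem:lse}(a), give
\[
V(S^e)-V(S^{e-1})\le\frac1B\sum_{t\in\mathcal T_e}(r^{-1}A_t-D_t)=\gamma\sum_{t\in\mathcal T_e}(A_t-rD_t).
\]
By Lemma \ref{lem:scores}(c),
\begin{equation}\label{dualB}
\psi_I(\bar x)\le\eps+\frac1T\sum_t(A_t-rD_t).
\end{equation}

Scans are deterministic, so $\hat p'$ is well defined whether or not the scan is made. The scores defining $\hat p$ and $\hat p'$ have errors of at most $1/9+\rho_0/r\le1/3$. By Lemma \ref{lem:lse}(b), we may apply Lemma \ref{lem:corr} conditionally on the past and on $j$. The choice of $\pi$ ensures $8\ell\eta(\pi^{-1}-1)\le r$, and so
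\begin{equation}\label{gradB}
\E\langle g_t,x_t-x^*\rangle\ge\E A_t-\psi_I(x^*)-\eps,\qquad
\frac\eta2\,\E\|g_t\|^2\le\frac\eps2+r\,\E D_t .
\end{equation}
Expanding $\|x_t-\eta g_t-x^*\|^2$ and summing gives the usual inequality
\begin{equation}\label{sgd}
\frac1T\sum_t\langle g_t,x_t-x^*\rangle\le\frac1{2\eta T}+\frac\eta{2T}\sum_t\|g_t\|^2 .
\end{equation}
From \eqref{gradB} and \eqref{sgd} we obtain $\frac1T\sum_t\E[A_t-rD_t]\le\psi_I(x^*)+2\eps$. Now apply \eqref{dualB}.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $\cH$ has a scan scheme $(I,\kappa)$ at accuracy $\eps$.
\begin{itemize}
\item[(i)] Let $n\le\eps^{-2}$. Run Algorithm \ref{alg} with $r=r_\eps$, using anchored steps if $n\le\eps^{-2/3}$ and corrected steps otherwise. Its output is a $5\eps$-approximate solution of \eqref{prob}, and the expected number of queries is
\[
\cO\Big(\frac\ell{\eps^2}+H(K+1)(K+\ell)\,\frac n\eps\,\max_{0\le k\le K}\rho_k\kappa(\rho_k)\Big).
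\]
All the $\rho_k$ lie between $\eps/(18H(K+1))$ and $r_\eps$.
\item[(ii)] For any $n$, a $4\eps$-approximate solution can be found with $\cO(\kappa(\eps)\eps^{-2})$ queries.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The accuracy follows from \eqref{disc} and Lemmas \ref{lem:anchored} and \ref{lem:corrected}. For each $k$, the blocks require at most $nE2^{-k}$ scans of accuracy $\rho_k$. All other scans have accuracy $\rho_0$. With anchored steps their expected number is at most $n(1+E+72E)$. With corrected steps we have $1/r=nr$, so it is at most $n+8\ell nr/\eps\le n+8\ell nE$. Apart from scans, a step takes $\cO(\ell)$ queries in expectation. By \eqref{par3}, the total is
\begin{equation}\label{cost}
\cO\Big(\ell\eps^{-2}+\ell nE\kappa(\rho_0)+nE\sum_{k=0}^K2^{-k}\kappa(\rho_k)\Big).
\end{equation}
Now $1\le E2^{-k}=9(K+1)\rho_kE/r\le18H(K+1)\rho_k/\eps$. This gives both the query bound and the lower bound on $\rho_k$.

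(ii) Take $T=\lceil\eps^{-2}\rceil$ projected steps of size $\eta=1/(\eps T)$. At each step draw $j$, make an $\eps$-scan of $h_j(x_t,\cdot)$, and let $g_t$ be the subgradient at a maximizer of the scan. Then $\langle g_t,x_t-x^*\rangle\ge\psi_j(x_t)-2\eps-\psi_j(x^*)$. The claim for the average iterate follows from \eqref{sgd} and \eqref{disc}.
\end{proof}

\begin{remark}
Part (ii) is the standard stochastic subgradient method, and it remains valid when the average in \eqref{prob} is any expectation that can be sampled. In part (i), at most $2T\le2(\eps^{-2}+E)$ subgradients are used. All other queries need only function values.
\end{remark}

\section{Lower bounds and optimality}\label{sec:lower}

The MSM method makes about $n\rho/\eps$ scans at each dyadic accuracy $\rho\le r_\eps$. We now show that every one of these scales gives a lower bound.

\begin{theorem}\label{thm:lower}
Let $\eps\le\rho\le r_\eps$, and suppose that $\cH$ has a $\rho$-bump family of size $N_0$. For an absolute constant $c>0$,
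\[
Q(\eps/300)\ge c\Big(\frac1{\eps^2}+\frac{n_\eps\,\rho N_0}\eps\Big).
\]
The bound already holds for instances whose dimension is polynomial in $1/\eps$ and $\ln(2N_0)$.
\end{theorem}

\begin{proof}
Consider a method that makes at most $Q$ queries in expectation on every instance. Stop it, with an arbitrary output, if it attempts more than $Q_0=\lfloor4Q\rfloor$ queries. This happens with probability at most $1/4$. For each of the two terms we construct a random instance on which, if $Q_0$ is too small, the stopped method has error at least $\eps/64$ with probability at least $1/2$. The original method then has expected error at least $\eps/256>\eps/300$ on some instance. We begin with the second term.

\smallskip
\emph{Step 1: parameters.} Let $n_0=\lfloor n_\eps\rfloor$. It suffices to obtain error $\eps/32$ with $n_0$ scenarios. Indeed, we can repeat each scenario $\lfloor n/n_0\rfloor$ times and make the remaining ones zero, which multiplies the objective by a factor of at least $1/2$. Set
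\[
W=\lfloor\rho/\eps\rfloor,\quad b=\min\{n_0,W\},\quad J=\lfloor n_0/b\rfloor,\quad R=\lfloor W/b\rfloor,\quad M=R\lceil b/2\rceil .
\]
One of $J$ and $R$ equals $1$. Moreover, $\rho\le r_\eps$ implies $n_0\le\rho^{-2}$ and $W\le\rho^{-2}$. Hence
\begin{equation}\label{sizes}
Jb\ge n_0/2,\qquad Rb\le W,\qquad M\ge W/4,\qquad JM\le\max\{n_0,W\}\le\rho^{-2}.
\end{equation}
Let $a=\rho/2$ and $\delta=a/(6M)$. Assume that $Q_0\le JMbN_0/200$.

\smallskip
\emph{Step 2: the instance.} There are $J$ chains. Chain $\alpha$ has $M$ links $(\alpha,k)$ and owns $b$ scenarios, and different chains own disjoint sets of scenarios. A \emph{cell} is a pair $(j,i)$ of a scenario and a bump number. We assign a random cell to each link. To do so, split each chain into $R$ consecutive runs of $\lceil b/2\rceil$ links. Within a run, draw the scenarios uniformly without replacement from those owned by the chain, and draw the bump numbers uniformly and independently. Different runs are independent. Each scenario then carries at most $R$ links.

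Let $d=JMd_0$, with $d_0$ chosen below, and let $X$ be the ball of radius $1/2$ about the origin. Give each link its own $d_0$ coordinates. Let $u_{\alpha,k}$ be supported on them, with independent uniform entries $\pm d_0^{-1/2}$. These vectors are orthonormal. Put $z_{\alpha,0}=a$ and, for $1\le k\le M$,
\[
z_{\alpha,k}(x)=\langle u_{\alpha,k},x\rangle,\qquad w_{\alpha,k}(x)=\tfrac12\big(z_{\alpha,k-1}(x)-z_{\alpha,k}(x)\big)-\delta .
\]
Define
\[
f=\max\Big\{0,\ \max_{\alpha,\,k\ge1}\big(|z_{\alpha,k}|-a\big)\Big\},\qquad
f_{j,i}=\max\big(\{f\}\cup\{w_{\alpha,k}:(\alpha,k)\text{ has cell }(j,i)\}\big),
\]
\[
h_j(x,\xi)=f(x)+\sum_{i=1}^{N_0}\phi_i(\xi)\big(f_{j,i}(x)-f(x)\big).
\]
For fixed $\xi$, this is a convex combination of two convex $1$-Lipschitz functions. The oracle returns the same combination of the gradients of their first maximal affine pieces, in a fixed ordering. Since $|z_{\alpha,k}|\le f+a$ for all $k\ge0$, we have $0\le f_{j,i}-f\le a=\rho/2$. Therefore $h_j(x,\cdot)\in\cH$.

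Also, $\sup_\xi h_j(x,\xi)=\max_if_{j,i}(x)\ge0$. The point $a\sum_{\alpha,k}u_{\alpha,k}$ lies in $X$ by \eqref{sizes}, and every $f_{j,i}$ vanishes there. Hence $\psi^{\rm opt}=0$.

\smallskip
\emph{Step 3: a simulated oracle.} Initially all links are hidden. A query $(x,j,\xi)$ \emph{visits} the cell $(j,i)$ if $\phi_i(\xi)>0$, so it visits at most one cell. If this is the cell of the first hidden link of a chain, that one link becomes revealed. The simulated oracle then answers as above, but omits all pieces $w_{\alpha,k}$ and $\pm z_{\alpha,k}-a$ of links that are still hidden.

Call a query point $x$ \emph{good} if $|z_{\alpha,k}(x)|<\delta$ for all links hidden just before the query. Define goodness of the output in the same way. At a good point, the pieces $\pm z_{\alpha,k}-a$ of these links are negative. So are their pieces $w_{\alpha,k}$, except possibly for the first hidden link of each chain. That link is either revealed by the query or is not in the visited cell. Since $f\ge0$, the simulated and true answers agree at good points.

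In the simulated run, condition on the random seed of the method, all cells, and the vectors revealed so far. The next point $x$ is then fixed, and the hidden vectors keep their original distribution. For each of them, Hoeffding's inequality gives $\Pr(|z_{\alpha,k}(x)|\ge\delta)\le2\exp(-2d_0\delta^2)$. Take $d_0=\lceil\delta^{-2}\ln(20JM(Q_0+1))\rceil$. With probability at least $9/10$, all queries and the output of the simulated run are good. In that event the two runs coincide.

\smallskip
\emph{Step 4: few chains are completed.} The \emph{waiting time} of a revealed link is the number of queries made to the scenarios of its chain while it was the first hidden link, including the query that revealed it. Call a link \emph{fast} if it is revealed with waiting time at most $bN_0/20$.

Fix a link. Condition on the seed, all vectors, the cells of the other chains, and the earlier cells of its own chain. Its cell is then uniform on a set of at least $(b-\lceil b/2\rceil+1)N_0\ge bN_0/2$ cells. Until the link is revealed, the simulated run agrees with the run in which it is never revealed, and that run is fixed by the conditioning. So the link is fast only if its cell lies in a fixed list of at most $bN_0/20$ cells. This has probability at most $1/10$.

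Waiting times count disjoint sets of queries. Thus at most $20Q_0/(bN_0)\le JM/10$ revealed links are not fast. The expected number of revealed links is at most $JM/5$, and the expected number of fully revealed chains is at most $J/5$. By Markov's inequality and Step 3, with probability at least $1-2/5-1/10=1/2$, the runs coincide, the output $\hat x$ is good, and at least $J/2$ chains have a hidden last link.

\smallskip
\emph{Step 5: the error.} For each such chain,
\[
\sum_{k=1}^Mw_{\alpha,k}(\hat x)=\frac{a-z_{\alpha,M}(\hat x)}2-M\delta\ge\frac a2-\frac32M\delta=\frac a4 .
\]
A scenario carries at most $R$ links, so the suprema of the scenarios owned by this chain add up to at least $a/(4R)$. By \eqref{sizes},
\[
\psi(\hat x)\ge\frac1{n_0}\cdot\frac J2\cdot\frac a{4R}\ge\frac a{16Rb}\ge\frac a{16W}\ge\frac\eps{32}.
\]
Accuracy $\eps/300$ therefore requires $4Q>JMbN_0/200$. Since $JMb\ge n_0W/8\ge n_\eps\rho/(32\eps)$, this proves the second term.

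\smallskip
\emph{Step 6: the term $\eps^{-2}$.} This term is classical \cite{NY}, and the same simulation proves it. Let now $M=\lceil\eps^{-2}\rceil$ and $\delta=1/(12M^{3/2})$, and suppose $Q_0<M$. With $M$ random vectors as in Step 2, take
\[
h_j(x,\xi)=\max_{k\le M}\{\langle u_k,x\rangle-2k\delta\}
\]
for all $j$ and $\xi$. Constant functions of $\xi$ belong to $\cH$ by Definition \ref{def:bump}. The simulated oracle reveals $u_t$ at query $t$ and omits the pieces with $k>t$. At a good point these are strictly below piece $t$. So with probability at least $9/10$ the runs coincide, the output is good, and $\psi(\hat x)\ge-(2M+1)\delta\ge-1/(4\sqrt M)$. The point $-\sum_ku_k/(2\sqrt M)$ shows that $\psi^{\rm opt}\le-1/(2\sqrt M)$. The error is at least $1/(4\sqrt M)>\eps/64$, and so $4Q\ge M$ is necessary.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
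There are absolute constants $c,C>0$ such that the following holds. For every compact metric space $\Theta$, every $n\ge1$ and every $\eps\in(0,1/2]$, the complexity of \eqref{prob} with $\cH=\Lip(\Theta)$ satisfies
\[
Q(\eps/300)\ge c\,\Gamma(\eps)\qquad\text{and}\qquad Q(5\eps)\le C\,\Gamma(\eps)\ln^3\Gamma(\eps),
\]
where $\Gamma$ is defined in \eqref{radius}.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower} with Lemma \ref{lem:lip}. If $n>\eps^{-2}$, then $r_\eps=\eps$ and $\Gamma(\eps)=\eps^{-2}(1+N(\eps))$, so Theorem \ref{thm:upper}(ii) gives the upper bound. Otherwise apply Theorem \ref{thm:upper}(i). With $\rho=\max\{\rho_k,\eps\}\in[\eps,r_\eps]$, we have $\rho_k\kappa(\rho_k)\le\rho N(\rho)$. Since $\Gamma(\eps)\ge\eps^{-2}+N(\eps)$, each of $H$, $K+1$ and $\ell$ is $\cO(\ln\Gamma(\eps))$.
\end{proof}

\begin{corollary}\label{cor:holder}
Let $\cH=\cH^s(L)$, $\nu=m/s$ and $\eps\le1/600$, and put
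\[
\Gamma_\nu(\eps)=\eps^{-2}+n_\eps^{(1+\nu)/2}\eps^{-1}+n_\eps\eps^{-\nu}.
\]
There are $c,C>0$, depending only on $m,s,L$, such that $c\,\Gamma_\nu(\eps)\le Q(\eps)\le C\,\Gamma_\nu(\eps)\ln^C(1/\eps)$ for every $n$.
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:upper} and \ref{thm:lower} with Lemma \ref{lem:holder}. Here $H$, $K$ and $\ell$ are $\cO(\ln(1/\eps))$, so the accuracies $\rho_k<\eps$ cost only a power of $\ln(1/\eps)$. The function $\rho^{1-\nu}$ is monotone. Up to such factors, both bounds are therefore of order
\[
\eps^{-2}+n_\eps r_\eps^{1-\nu}\eps^{-1}+n_\eps\eps^{-\nu}.
\]
If $r_\eps=n_\eps^{-1/2}$, this is $\Gamma_\nu(\eps)$. Otherwise $n\le\eps^{-2/3}$. In that case the middle terms of both expressions are at most $n\eps^{-\nu}$ when $\nu\ge1$, and at most $n/\eps\le\eps^{-2}$ when $\nu<1$. Finally, multiplying $\eps$ by a constant changes $\Gamma_\nu(\eps)$ by at most a constant factor.
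\end{proof}

\begin{remark}
For $n=1$ and $q$ widely separated points, $\Gamma(\eps)=\eps^{-2}+q\eps^{-2/3}$, which is the rate of \cite{CJJS,ACJJS}. Theorem \ref{thm:main} shows that on a general space the factor $\eps^{-2/3}$ is paid only on a net of radius $\eps^{1/3}$. On a finer net of radius $\rho$ the factor is $\rho/\eps$. Maximizing a single function in $\cH^s(L)$ already needs order $\eps^{-m/s}$ values \cite{NY}. For $m\ge s$ and $n\le\eps^{-2}$, the index set therefore adds the cost of only $\widetilde\cO(1)$ such maximizations per scenario. For $m<s$, the complexity grows sublinearly in $n$. For example, $m=1$ and $s=2$ give $\eps^{-2}+n_\eps^{3/4}\eps^{-1}$.
\end{remark}

\begin{remark}
For $n\ge\eps^{-2}$, the lower bound is of order $N(\eps)\eps^{-2}$. In our oracle model and in high dimension, treating the index as a random variable, as proposed in \cite{WZ}, thus cannot improve on a full scan at every step for a general expectation of maxima, apart from constant factors in the cost and the accuracy.
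\end{remark}

\section{Applications}\label{sec:app}

\subsection{DRO-moment and Wasserstein problems}

Let $\Theta=[0,1]^m$. Let the loss $\varphi(x,\xi)$ be convex and $1$-Lipschitz in $x\in X$, with $\varphi(x,\cdot)\in\cH^s(L)$. Let $\mathbf A_1,\dots,\mathbf A_n$ be known maps from $\Theta$ to the symmetric matrices of a given size. Assume that they are bounded by $\bar A$ and are $\bar A$-Lipschitz in the Frobenius norm. Consider
\begin{equation}\label{dro}
\min_{x\in X}\ \sup_{P\in\mathcal P}\E_P[\varphi(x,\xi)],\qquad
\mathcal P=\Big\{\frac1n\sum_jP_j:\ \frac1n\sum_j\E_{P_j}[\mathbf A_j(\xi)]\preceq0\Big\},
\end{equation}
where the $P_j$ are probability measures on $\Theta$. We assume strict feasibility: for some $\vartheta>0$ and some $P_1^0,\dots,P_n^0$,
\begin{equation}\label{slater}
\frac1n\sum_j\E_{P_j^0}[\mathbf A_j(\xi)]\preceq-\vartheta\,\mathrm{Id}.
\end{equation}
The Delage--Ye set \cite{DY} used in \cite{WZ} has $n=1$, with $\mathbf A_1$ block diagonal and blocks
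\[
\begin{pmatrix}-\hat\Sigma&\hat\varsigma-\xi\\(\hat\varsigma-\xi)^T&-t_1\end{pmatrix}
\qquad\text{and}\qquad(\xi-\hat\varsigma)(\xi-\hat\varsigma)^T-t_2\hat\Sigma .
\]
If $\hat\varsigma$ and $\hat\Sigma\succ0$ are the mean and covariance of an empirical distribution on $\Theta$, and $t_1>0$, $t_2>1$, then that distribution satisfies \eqref{slater}. The $1$-Wasserstein ball of radius $\vartheta$ around data $\xi_1,\dots,\xi_n\in\Theta$ corresponds to the scalars $\mathbf A_j(\xi)=\|\xi-\xi_j\|-\vartheta$, with $P_j^0$ the point mass at $\xi_j$.

\begin{corollary}\label{cor:dro}
Under these assumptions and for all sufficiently small $\eps$, the number of queries to $\varphi$ that is necessary and sufficient for an $\eps$-approximate solution of \eqref{dro}, in the worst case over $d$, $X$ and $\varphi$, is $\eps^{-\max\{2,m/s\}}$ up to powers of $\ln(1/\eps)$. The constants depend only on $m,s,L,\bar A,\vartheta$.
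\end{corollary}

\begin{proof}
The oscillation of $\varphi(x,\cdot)$ is at most a constant $\omega=\omega(m,s,L)$. Let
\[
\mathcal D=\{\Lambda\succeq0:\operatorname{tr}\Lambda\le\omega/\vartheta\},\qquad
h_j((x,\Lambda),\xi)=\varphi(x,\xi)-\langle\Lambda,\mathbf A_j(\xi)\rangle .
\]
For fixed $x$, the function $\frac1n\sum_j\E_{P_j}h_j$ is affine and continuous in $\Lambda$, and affine and weakly continuous in $(P_j)_j$. Since $\mathcal D$ is compact and convex, the minimax theorem \cite{Sion} gives
\[
\min_{\Lambda\in\mathcal D}\frac1n\sum_j\sup_\xi h_j((x,\Lambda),\xi)
=\sup_{(P_j)}\Big\{\frac1n\sum_j\E_{P_j}\varphi-\frac{\omega v}\vartheta\Big\},\qquad
v=\Big[\lambda_{\max}\Big(\frac1n\sum_j\E_{P_j}\mathbf A_j\Big)\Big]_+ .
\]
The measures $(\vartheta P_j+vP_j^0)/(\vartheta+v)$ are feasible, and passing to them lowers the expected loss by at most $\omega v/\vartheta$. So the right-hand side equals the objective of \eqref{dro}.

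After scaling by constants, we have a problem of the form \eqref{prob} on $X\times\mathcal D$. A grid $I$ with $\ln|I|=\cO(\ln(1/\eps))$ satisfies Definition \ref{def:scan}(a) for all $h_j$. Since the $\mathbf A_j$ are known, one scan of $\varphi(x,\cdot)$ provides an entire sweep. Use anchored steps with $r=\eps^{1/3}$, which Lemma \ref{lem:anchored} allows for every $n$. Then \eqref{cost} holds without the factors $n$, and Lemma \ref{lem:holder} turns it into $\widetilde\cO(\eps^{-2}+\eps^{-m/s})$.

For the lower bound, take as $\varphi$ the instances of Theorem \ref{thm:lower} with one scenario. Those of Step 6 do not depend on $\xi$, so they give $\Omega(\eps^{-2})$. Those of Step 2 satisfy $\varphi\ge0$ and $\min_x\sup_\xi\varphi=0$. Let $c_0=\vartheta/(\vartheta+\bar A)$. For any $\xi$, putting mass $c_0$ at $\xi$ and mass $1-c_0$ on $P_j^0$ gives feasible measures $P_j$. The objective of \eqref{dro} therefore lies between $c_0\sup_\xi\varphi(x,\xi)$ and $\sup_\xi\varphi(x,\xi)$. An $\eps$-approximate solution of \eqref{dro} is thus an $\eps/c_0$-approximate minimizer of $\sup_\xi\varphi$. Theorem \ref{thm:lower}, applied with $300\eps/c_0$ in place of both $\eps$ and $\rho$, gives $\Omega(\eps^{-m/s})$.
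\end{proof}

For a Lipschitz loss and $m\ge2$, this is, up to logarithms, the number of evaluations needed to form the law of the index once on an $\eps$-net. The discretization approach of \cite{XLS,WZ} evaluates the whole net at every iteration.

\section{Conclusions}

We have determined the randomized, dimension-free query complexity of minimizing an average of suprema of convex Lipschitz functions, for every number of scenarios, and for Lipschitz dependence on any compact metric index set or H\"older dependence on a cube. The bounds match up to logarithmic factors and a constant factor in the accuracy. They are governed by the scales between $\eps$ and $\min\{\eps^{1/3},n_\eps^{-1/2}\}$.

The results concern queries only. The MSM method works with vectors indexed by a fine net, and we have not reduced its arithmetic cost or tested it numerically. The exact logarithmic factors and the complexity in small decision dimension are not settled here. Nor do we know whether, for components with smoothing functions, these query bounds can be attained together with the $\cO(\eps^{-1})$ iterations of \cite{WZ}.

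\appendix
\section{Proofs for scans and sampled maxima}\label{app}

\subsection{Approximations on the index set}

\noindent\textbf{Proof of Lemma \ref{lem:lip}.}
Let $I$ be a smallest $\eps$-net. For $\rho\le\eps$, evaluate $u$ on $I$. For $\rho>\eps$, evaluate it on a smallest $\rho$-net, and let $\hat u_i$ be the value at a net point nearest to $i$.

A maximal set with pairwise distances greater than $\rho$ is a $\rho$-net, so it contains $N(\rho)$ distinct points $\xi_i$. Put $\phi_i(\xi)=[1-2\operatorname{dist}(\xi,\xi_i)/\rho]_+$. At most one $\phi_i$ is positive at any point. For $v_i\in[0,\rho/2]$, the function $\sum_iv_i\phi_i=\max_iv_i\phi_i$ is $1$-Lipschitz. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:holder}.}
Members of $\cH^s(L)$ are H\"older continuous of order $\min\{s,1\}$ with a uniform constant, which gives the claim about $I$. Divide $[0,1]^m$ into $k^m$ equal cubes. On each, use tensor Lagrange interpolation of degree $s_0$ in every variable, with scaled copies of fixed nodes. This operator reproduces the Taylor polynomial of degree $s_0$, and its norm depends only on $m$ and $s$. The Taylor remainder is $\cO(k^{-s})$, and hence so is the interpolation error. Taking $k$ of order $\rho^{-1/s}$ gives the scan.

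Fix a smooth function with values in $[0,1]$, maximum $1$, and compact support in $(0,1)^m$. Let the $\phi_i$ be its scaled copies in the $k^m$ cubes. For $v_i\in[0,\rho/2]$, the derivatives of $\sum_iv_i\phi_i$ of order $l\le s_0+1$ are $\cO(\rho k^l)$. At points a distance $\tau$ apart, those of order $s_0$ differ by
\[
\cO\big(\rho k^{s_0}\min\{1,k\tau\}\big)=\cO\big(\rho k^s\tau^{s-s_0}\big).
\]
So $k=\lfloor c'\rho^{-1/s}\rfloor$ is admissible for a small constant $c'$. If this integer is zero, use the single function $\phi_1\equiv1$. \qed

\subsection{Stochastic subgradients}

\noindent\textbf{Proof of Lemma \ref{lem:lse}.}
We have $\ln(p_i'/p_i)=S_i'-S_i-\lse(S')+\lse(S)$. Averaging with weights $p_i'$ gives (a). Under the hypothesis of (b), the right-hand side has absolute value at most $2/3<\ln2$. For (c), the convex function $\chi(v)=v\ln v-v+1$ is nonnegative. Its tangent at $v=\exp(1)$ gives $\chi(v)\ge v+1-\exp(1)\ge v-2$. Therefore
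\[
\KL(p'\|p)=\sum_ip_i\,\chi(p_i'/p_i)\ge\sum_i[p_i'-2p_i]_+ . \qquad\qed
\]

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:max}.}
Write $u=h_j(x)$ and $u_0=h_j(x,i_j)$, and let $u_Y$ be the maximum of $u$ on $Y\cup\{i_j\}$. For $\tau>u_0$ put $v(\tau)=\sum_{i:u_i\ge\tau}p_i\in[0,1]$. By concavity of $v\mapsto1-\exp(-\ell v)$,
\[
\Pr(u_Y\ge\tau)\ge1-\exp(-\ell v(\tau))\ge(1-\exp(-\ell))\,v(\tau)\ge v(\tau)-\eps/4 .
\]
Integrate over $\tau\in(u_0,\psi_j(x)]$, an interval of length at most $4$ by \eqref{default}. This gives
\[
\E u_Y-u_0\ge\sum_ip_i[u_i-u_0]_+-\eps\ge\langle p,u\rangle-u_0-\eps .
\]
The subgradient inequality at the selected index gives $\langle G_j(x,Y),x-x^*\rangle\ge u_Y-\psi_j(x^*)$, and the lemma follows. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:corr}.}
Write $G=G_j(x,Y)$ and $G'=G_j(x,Y\cup Y')$. A set with law $\Poi(\lambda')$ is nonempty with probability $\theta$. Hence
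\[
\E g=(1-\theta)\E G+\theta\,\E G'=\E G_j(x,Y''),\qquad Y''\sim\Poi(\lambda+\lambda').
\]
Since $\lambda+\lambda'\ge2\ell\hat p'\ge\ell p'$, Lemma \ref{lem:max} gives the first inequality.

Averaging over $Z$ alone, and using $\|G\|,\|G'\|\le1$ and $\theta^2\le\theta\le\|\lambda'\|_1$, we find
\[
\E_Z\|g\|^2=\|(1-\theta)G+\theta G'\|^2+(\pi^{-1}-1)\theta^2\|G'-G\|^2\le1+4(\pi^{-1}-1)\|\lambda'\|_1 .
\]
The hypotheses give $\lambda'\le[4\ell p'-8\ell p]_+$. So $\|\lambda'\|_1\le4\ell\KL(p'\|p)$ by Lemma \ref{lem:lse}(c), which proves the second inequality.

Finally, $\E|Y|\le16\ell$. If $\theta>0$, then $\E|Y'|\le\|\lambda'\|_1/\theta\le1+\|\lambda'\|_1\le1+2\ell$. \qed

\end{document}
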